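\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example*}{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}

\title{Sharp Stability and Order Barriers for Reversible Neural ODE Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algebraically reversible solvers give exact gradients for Neural ODEs in constant memory, but the known ones have very small stability regions. We determine exactly how much stability reversibility must cost. Every explicit reversible general linear method contracts volume by a fixed factor $\lambda$. If it makes $s$ evaluations per step, the largest stability disc through the origin that it can have has radius $s(1-\lambda)/(1+\lambda)$, however much auxiliary state it carries. We also give a closed-form construction that makes any single-step solver reversible. It keeps the order, a scaled copy of the entire stability region and nonlinear contractivity. At every even order, its scale factor is exactly optimal among constructions that call the base solver once per step.
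\end{abstract}

\section{Introduction}

\subsection{Neural ODEs}
A Neural ODE \citep{chen2018} is a model of the form
\begin{equation}\label{eq:ode}
y'(t)=f_\theta(t,y(t)),\qquad y(0)=y_0\in\bR^d,
\end{equation}
where $f_\theta$ is a neural network. The Jacobian of a learned field is generally not symmetric, so a solver has to cope with modes that both decay and rotate. The relevant test equation is therefore $y'=\alpha y$ with complex $\alpha$.

\subsection{Training}
To differentiate a numerical solution exactly, one must visit its states in reverse order. Checkpointing does this by storing some states and recomputing the others \citep{griewank1992,stumm2010}. Integrating \eqref{eq:ode} backwards needs no storage, but does not retrace the computed states \citep{gholami2019}. If each solver step has a closed-form inverse, the states can be retraced exactly in linear time and constant memory.

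\subsection{Algebraically reversible solvers}
The asynchronous leapfrog method \citep{zhuang2021} and the reversible Heun method \citep{kidger2021} have such an inverse, but are linearly stable on no open set. \citet{mccallum2024} found a coupling that makes any single-step method reversible, keeps its order and has a nonempty stability region. The coupling has a parameter $\lambda$. Since the backward solve divides by $\lambda$, they recommend $\lambda\in[0.99,0.999]$. For Euler's method, this shrinks the real stability interval from $(-2,0)$ to $(\lambda-1,0)$. They leave the improvement of stability open.

Later work has inherited this stability region \citep{blasingame2026}, or has obtained larger ones by giving up exact reversibility \citep{shmelev2025,barancikova2026}. The same tension between forward speed and backward accuracy appears in reversible equilibrium models \citep{mccallum2025}.

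Two classical results bear on whether this is avoidable. \citet{jeltsch1981} proved that an explicit method with $s$ evaluations per step cannot be stable on a disc $|z+R|<R$ with $R>s$. \citet{butcher2016} proved that symmetric general linear methods free of parasitism cannot be explicit. Neither says how stable a reversible solver can be for a given $\lambda$.

\subsection{Contributions}
We answer this question, with exact constants.
\begin{enumerate}
\item We construct reversible solvers of arbitrary order from any base solver (Theorem~\ref{thm:convergence}). They inherit its whole stability region, scaled by a factor $1/m$. If the base step is nonexpansive, then so is the forward step, and the backward step is $\lambda^{-1}$-Lipschitz (Theorem~\ref{thm:stability}).
\item Every explicit reversible general linear method that is stable on $|z+R|<R$ satisfies
\[
R\le s\,\frac{1-\lambda}{1+\lambda}.
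\]
Equality is attained for all $s$ and $\lambda$ (Theorem~\ref{thm:disc}).
\item Every construction that calls the base solver once per step, inherits its stability at scale $1/m$ and has order at least $2q-1$ satisfies
\[
\lambda\le\prod_{i=1}^{q}\frac{m-i}{m+i}.
\]
Our solvers attain equality, with order $2q$ (Theorem~\ref{thm:order}).
\item We find the optimal convergence rate of reversible fixed-point solvers for contractions (Theorem~\ref{thm:deq}).
\end{enumerate}
All three barriers hold for any number of auxiliary states.

\section{Reversible Solvers}\label{sec:solvers}
Let $\Phi_H(t,y)=y+\Psi_H(t,y)$ be one step of size $H$ of a base solver. Fix an integer $q\ge1$ and a real number $m>q$. Put
\[
r=q+1,\qquad t_n=nh,\qquad H=mh,\qquad
\lambda_q(m)=\prod_{i=1}^{q}\frac{m-i}{m+i}.
\]
The idea is to use the base solver to look ahead by $H$, and to advance by the shorter step $h$ through interpolation.

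\subsection{Forward solve}
The value $u_n=\Phi_H(t_n,y_n)$ is a forecast of $y(t_n+H)$. Take the polynomial of degree at most $2q$ through the last $q+1$ states and the last $q$ forecasts, and let $y_n$ be its value at $t_n$. Explicitly,
\begin{equation}\label{eq:multistep}
\sum_{j=0}^{r}a_j\,y_{n-j}=\sum_{j=1}^{q}b_j\,u_{n-j},
\end{equation}
where
\begin{equation}\label{eq:coefficients}
a_j=\frac{\Pi'(m)}{\Pi'(m+j)},\qquad
b_j=-\frac{\Pi'(m)}{\Pi'(j)},\qquad
\Pi(l)=\prod_{i=1}^{q}(l-i)\prod_{i=0}^{r}(l-m-i).
\end{equation}
Here $a_0=1$ and $a_r=(-1)^r\lambda_q(m)$. We set $b_0=b_r=0$.

The recursion needs only $r$ registers $x_n=(x_n^{1},\dots,x_n^{r})\in(\bR^d)^r$. With the convention $x_n^{r+1}=0$, one step is
\begin{equation}\label{eq:forward}
y_n=x_n^{1},\qquad u_n=\Phi_H(t_n,y_n),\qquad
x_{n+1}^{j}=x_n^{j+1}-a_jy_n+b_ju_n\quad(1\le j\le r).
\end{equation}
To start, compute $y_1,\dots,y_q$ by base steps of size $h$. Then set $x_q^1=y_q$ and
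\[
x_q^{j}=\sum_{i=j}^{r}\big(b_iu_{q+j-1-i}-a_iy_{q+j-1-i}\big)\qquad(2\le j\le r).
\]

\begin{example*}
For $q=1$ we have $\lambda=(m-1)/(m+1)$, and \eqref{eq:multistep} reads
\[
y_{n+1}=y_n+\lambda(y_n-y_{n-1})+\frac{1-\lambda}{m}\,\Psi_{mh}(t_n,y_n).
\]
This is a momentum update, whose reversibility is well known \citep{maclaurin2015,sander2021}. Tying the look-ahead $m$ to the momentum $\lambda$ is what allows it to have second order.
\end{example*}

The weights \eqref{eq:coefficients} come from a Pad\'e approximant of a power function. Such approximants, and their stability, are classical in the theory of advection schemes \citep{iserles1983}. What is new here is their use for reversibility, and their optimality for that purpose.

\subsection{Backward solve}
Since $b_r=0$, the last register reveals the point at which the base solver was called. The inverse of \eqref{eq:forward} is therefore
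\begin{equation}\label{eq:backward}
x_n^1=y_n=-\frac{x_{n+1}^{r}}{a_r},\qquad u_n=\Phi_H(t_n,y_n),\qquad
x_n^{j+1}=x_{n+1}^{j}+a_jy_n-b_ju_n\quad(1\le j\le q).
\end{equation}
Each direction calls the base solver once, and never with a negative step size.

\subsection{Convergence}
The order of the base solver is kept up to $2q$. Thus two registers suffice for order two, and three for order four.

\begin{theorem}\label{thm:convergence}
Let the solution of \eqref{eq:ode} be $C^{2q+1}$ on $[0,T+1]$. Suppose that the base solver has local error $O(H^{k+1})$ along this solution, and that $\Psi_H(t,\cdot)$ has Lipschitz constant $O(H)$, both uniformly in $t$. Then, for fixed $q$ and $m$,
\[
\max_{t_n\le T}\|y_n-y(t_n)\|=O\big(h^{\min(k,2q)}\big)\qquad\text{as }h\to0.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:convergence}.
\end{proof}

\subsection{Backpropagation algorithm}
Write $\bar v$ for the derivative of a terminal loss with respect to $v$. After recovering $x_n$ from \eqref{eq:backward}, the chain rule gives
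\begin{align*}
\bar u_n&=\sum_{j=1}^{q}b_j\bar x_{n+1}^{j},&
\bar x_n^{1}&=\bar u_n\frac{\partial\Phi_H}{\partial y}(t_n,y_n)-\sum_{j=1}^{r}a_j\bar x_{n+1}^{j},\\
\bar x_n^{j+1}&=\bar x_{n+1}^{j}\quad(1\le j\le q),&
\bar\theta&\leftarrow\bar\theta+\bar u_n\frac{\partial\Phi_H}{\partial\theta}(t_n,y_n).
\end{align*}
The starting procedure is differentiated directly. In exact arithmetic this yields the exact gradient in linear time, with memory independent of the number of steps.

\subsection{Stability}
Apply a solver to $y'=\alpha y$ on $\bC\cong\bR^2$. Its \emph{stability region} is the set of $z=h\alpha$ for which the matrix of one step has spectral radius less than one.

\begin{theorem}\label{thm:stability}
Let $\lambda=\lambda_q(m)$.
\begin{enumerate}
\item[(i)] If the base solver has stability region $\mathcal S$, then the stability region of \eqref{eq:forward} contains $\mathcal S/m$.
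\item[(ii)] There is a positive definite $r\times r$ matrix $Q$, depending only on $q$ and $m$, with the following property. Put $\|x\|_Q^2=\sum_{i,j}Q_{ij}\langle x^i,x^j\rangle$. If $\Phi_H(t_n,\cdot)$ is $1$-Lipschitz in the Euclidean norm, then any two states satisfy
\[
\lambda\,\|x_n-\tilde x_n\|_Q\le\|x_{n+1}-\tilde x_{n+1}\|_Q\le\|x_n-\tilde x_n\|_Q.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stability}.
\end{proof}

Part (ii) applies to nonlinear fields in any dimension. A perturbation never grows on the forward solve, and grows by at most $\lambda^{-1}$ per step on the backward solve.

\section{Barriers}
The solvers above take $m$ steps to cover one stable step of the base method, and $m\to\infty$ as $\lambda\to1$. We now show that this cost is forced.

\subsection{General solvers}
It suffices to consider autonomous problems.

\begin{definition}\label{def:solver}
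An \emph{explicit solver} with $r$ registers and $s$ evaluations is a general linear method
\[
Y_i=\sum_{j=1}^{r}U_{ij}x_n^j+h\sum_{j<i}A_{ij}f(Y_j)\quad(i\le s),\qquad
x_{n+1}^i=\sum_{j=1}^{r}V_{ij}x_n^j+h\sum_{j=1}^{s}B_{ij}f(Y_j)\quad(i\le r),
\]
with real coefficients and $A$ strictly lower triangular. On the test equation its step matrix is
\[
M(z)=V+zB(I-zA)^{-1}U.
\]
The solver is \emph{consistent} if $M(z)$ has an eigenvalue $1+z+o(z)$ as $z\to0$. It is \emph{reversible} if $M(z)$ is invertible for every $z\in\bC$. Its \emph{volume factor} is $\lambda=|\det V|$.
\end{definition}

A solver with a closed-form inverse for every field is certainly reversible in this sense. As $A$ is nilpotent, $\det M(z)$ is a polynomial. For a reversible solver this polynomial has no zeros, so
\begin{equation}\label{eq:det}
\det M(z)=\det V\qquad\text{for all }z\in\bC.
\end{equation}

For the McCallum--Foster method, the volume factor is the coupling parameter. For asynchronous leapfrog and reversible Heun it is $1$. For Section~\ref{sec:solvers} with an explicit Runge--Kutta base it is $\lambda_q(m)$.

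\subsection{Stability barrier}
We measure a stability region by the largest disc $|z+R|<R$ that it contains. Euler's method has $R=1$.

\begin{theorem}\label{thm:disc}
Let a consistent, reversible, explicit solver have $s$ evaluations, volume factor $\lambda$ and any number of registers. If its stability region contains the disc $|z+R|<R$, where $R>0$, then
\[
R\le s\,\frac{1-\lambda}{1+\lambda}.
\]
For every $s\ge1$ and $\lambda\in(0,1)$, a solver with two registers attains equality.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:disc}.
\end{proof}

As $\lambda\to0$ the bound becomes that of Jeltsch and Nevanlinna. At $\lambda=0.99$, a reversible solver needs $199$ evaluations per step to cover the stability region of one Euler step. At $\lambda=0.999$ it needs $1999$.

\begin{example*}
For any fixed consistent explicit Runge--Kutta base, the McCallum--Foster method has $R=(\frac12+o(1))(1-\lambda)$ as $\lambda\to1$ (Appendix~\ref{app:example}). Its dependence on $\lambda$ is therefore the best possible. It misses the optimum by a factor asymptotic to its number of evaluations, which is $2$ for an Euler base and $8$ for RK4.
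\end{example*}

Taking $\lambda$ closer to $1$ makes each backward step safer, but requires more steps. The next result shows that no choice of $\lambda$ escapes both effects.

\begin{corollary}
Suppose a solver as in Theorem~\ref{thm:disc} covers $[0,T]$ in $n$ steps, and is stable for all $\alpha$ with $|\alpha+L|<L$. Then it makes at least $LT(1+\lambda)/(1-\lambda)$ evaluations. Moreover, for every $z$ and every operator norm,
\[
\|M(z)^{-n}\|\ge\exp\Big(\frac{2LT}{rs}\Big).
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:disc} with $R=hL$ gives $LT\le ns\frac{1-\lambda}{1+\lambda}\le\frac{ns}{2}\log\frac1\lambda$. By \eqref{eq:det}, $M(z)$ has an eigenvalue of modulus at most $\lambda^{1/r}$.
\end{proof}

This amplification occurs even when the solver is run on $f=0$.

\subsection{Order barrier}
Higher order has a further cost. We determine it for \emph{one-call constructions}, which are the schemes
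\begin{equation}\label{eq:onecall}
x_{n+1}=Vx_n+B\,\Phi_{mh}(t_n,Ux_n).
\end{equation}
Here $m>0$, and the matrices $V\in\bR^{r\times r}$, $B\in\bR^{r\times1}$ and $U\in\bR^{1\times r}$ do not depend on the base solver. The base solver may have any number of stages.

On the test equation the base step multiplies by some $\tau\in\bC$, and the step matrix is $M_\tau=V+\tau BU$. We call the construction
\begin{itemize}
\item \emph{reversible} if every $M_\tau$ is invertible, in which case $\lambda=|\det M_\tau|$ is constant;
\item \emph{stability preserving} if $M_\tau$ has spectral radius less than one whenever $|\tau|<1$;
\item \emph{of order at least $k$} if, for some base solver with $\tau=e^{mz}+O(z^{k+1})$, the matrix $M_\tau$ has an eigenvalue $e^z+O(z^{k+1})$.
\end{itemize}

\begin{theorem}\label{thm:order}
Let a reversible, stability preserving one-call construction have order at least $2q-1$ and any number of registers. Then
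\[
m>q\qquad\text{and}\qquad\lambda\le\prod_{i=1}^{q}\frac{m-i}{m+i}.
\]
For every $m>q$, the scheme \eqref{eq:forward} attains equality with order $2q$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

As $\lambda\to1$, the least possible $m$ is asymptotic to $q(q+1)/(1-\lambda)$. Table~\ref{tab:m} lists some values.

\begin{table}[ht]
\centering
\caption{Least ratio $m$ of base step to reversible step, to one decimal place.}
\label{tab:m}
\vskip 0.1in
\begin{tabular}{lrrr}
\toprule
Order & $\lambda=0.5$ & $\lambda=0.9$ & $\lambda=0.99$\\
\midrule
1 or 2 & 3.0 & 19.0 & 199.0\\
3 or 4 & 8.8 & 57.0 & 597.0\\
5 or 6 & 17.4 & 113.9 & 1194.0\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Implicit models}
A deep equilibrium model outputs the fixed point of a map $G$ \citep{bai2019}. By a \emph{fixed-point solver} we mean an explicit solver applied with $h=1$ to $f(y)=G(y)-y$, such that $V$ has the eigenvalue $1$. Without this eigenvalue the solver could not rest at a nonzero fixed point of $G$.

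\begin{theorem}\label{thm:deq}
Let $\kappa,\lambda\in(0,1)$, and let $\rho_*$ be the positive root of
\[
\rho^2=(1-\lambda)\kappa^s\rho+\lambda.
\]
For every reversible fixed-point solver with $s$ evaluations and volume factor $\lambda$, there is a linear $\kappa$-Lipschitz map $G$ on $\bR^2$ for which the step matrix has spectral radius at least $\rho_*$. Conversely, the reversible iteration
\begin{equation}\label{eq:deq}
y_{n+1}=\lambda y_{n-1}+(1-\lambda)\,G^{\circ s}(y_n),
\end{equation}
where $G^{\circ s}$ is the $s$-fold composition, has error $O(\rho_*^n)$ for every $\kappa$-Lipschitz $G$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:disc}.
\end{proof}

For $s=1$, two steps of \eqref{eq:deq} form the RevDEQ update of \citet{mccallum2025}, with relaxation parameter $1-\lambda$. The theorem shows that each of its two half-steps is exactly optimal for its volume factor.

\section{Discussion}

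\subsection{Implementation}
We report no experiments. For large $m$ the matrix $Q$ can be poorly conditioned. In floating point one should therefore store the registers $Q^{1/2}x$, for which Theorem~\ref{thm:stability}(ii) holds in the Euclidean norm.

\subsection{Limitations}
The barriers concern explicit methods with constant scalar coefficients. They do not cover schemes that treat coordinates differently or that write to a growing tape. Their proofs use complex $\alpha$, so they do not limit stability on the real axis alone.

The error constant in Theorem~\ref{thm:convergence} depends on $m$, because the base solver runs at step size $mh$. The construction is meant for problems whose step size is limited by stability. It also evaluates the vector field at times up to $T+H$.

\subsection{Future Work}
\subsubsection{Several calls per step}
Theorem~\ref{thm:disc} allows any pattern of evaluations, while Theorem~\ref{thm:order} allows one base call per step. We do not know the sharp constant at high order when several calls are combined.

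\subsubsection{Adaptive steps and SDEs}
The interpolation behind \eqref{eq:multistep} makes sense on nonuniform grids, but our stability proof needs a uniform one. It also relies on a smooth solution, so SDEs would require a different analysis.

\section*{Conclusion}
The small stability regions of reversible solvers are a consequence of reversibility itself. A volume factor $\lambda$ reduces the best possible stability disc by exactly $(1-\lambda)/(1+\lambda)$. Interpolating between past states and forecasts attains this limit. Among one-call constructions it is optimal at every order, and it carries nonlinear stability bounds in both directions.

\appendix

\section{Proof of convergence (Theorem \ref{thm:convergence})}\label{app:convergence}
We begin with the properties of the weights. Let $a(\zeta)=\sum_ja_j\zeta^j$, $b(\zeta)=\sum_jb_j\zeta^j$ and $\lambda=\lambda_q(m)$.

\begin{lemma}\label{lem:pade}
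For $m>q$ the following hold.
\begin{enumerate}
\item[(i)] $\sum_ja_j\varphi(m+j)=\sum_jb_j\varphi(j)$ for every polynomial $\varphi$ of degree at most $2q$.
\item[(ii)] $|a(\zeta)|^2-|b(\zeta)|^2=\lambda|1-\zeta|^{2r}$ for $|\zeta|=1$.
\item[(iii)] $a$ has no zero in the closed unit disc, and $a$ and $b$ are coprime.
\item[(iv)] The function $g=b/a$ satisfies $g(e^{-x})=e^{-mx}+O(x^{2q+1})$. Also $|g(\zeta)|<1$ for $|\zeta|\le1$, $\zeta\ne1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sum of $\varphi(l)/\Pi'(l)$ over the $2q+2$ distinct roots of $\Pi$ is a divided difference of order $2q+1$. It therefore vanishes. Taking monomials for $\varphi$ gives
\begin{equation}\label{eq:match}
e^{-mx}a(e^{-x})-b(e^{-x})=O(x^{2q+1}).
\end{equation}

(ii) Evaluating \eqref{eq:coefficients} gives
\begin{equation}\label{eq:aj}
a_j=(-1)^j\binom rj\prod_{i=1}^{q}\frac{m-i}{m-i+j},
\end{equation}
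so $a_0=1$ and $a_r=(-1)^r\lambda$. At $\zeta=e^{\mathrm i\omega}$, the function $|a|^2-|b|^2$ is a polynomial of degree at most $r$ in $1-\cos\omega$. By \eqref{eq:match} it is $O(\omega^{2r-1})$. Hence it is a constant multiple of $|1-\zeta|^{2r}$. Comparing coefficients of $\zeta^r$ shows that the constant is $\lambda$.

(iii) Let $X$ be a product of $q$ independent random variables with densities $(m-i)x^{m-i-1}$ on $(0,1)$, for $i=1,\dots,q$. By \eqref{eq:aj}, $a(1)=\mathbb E(1-X)^r>0$. Together with (ii), this shows that $a$ has no zero on the unit circle for any $m>q$. The number of its zeros inside the circle is therefore independent of $m$. As $m\downarrow q$ we have $a\to1$ by \eqref{eq:aj}, so this number is zero.

By (ii), $a(\zeta)a(1/\zeta)-b(\zeta)b(1/\zeta)=\lambda(2-\zeta-1/\zeta)^r$ for all $\zeta\neq0$. A common zero of $a$ and $b$ would thus be $0$ or $1$, and $a$ vanishes at neither.

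(iv) The expansion follows from \eqref{eq:match} and (iii). The bound follows from (ii), $g(0)=0$ and the maximum principle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convergence}]
Let $e_n=y_n-y(t_n)$ and $p=\min(k,2q)$, and assume $mh\le1$. The starting errors are $O(h^{k+1})$. Apply Lemma~\ref{lem:pade}(i) to the Taylor polynomial of $l\mapsto y(t_n+(m-l)h)$, and use the local error of the base solver. This shows that the exact solution satisfies \eqref{eq:multistep} up to $O(h^{p+1})$. Subtracting, and using the Lipschitz bound on $\Psi_H$, we get for $n\geq r$
\[
\Big\|\sum_{j=0}^{r}(a_j-b_j)e_{n-j}\Big\|\le Ch\max_{1\le j\le q}\|e_{n-j}\|+Ch^{p+1}.
\]
By Lemma~\ref{lem:pade}, the only zero of $a-b=a(1-g)$ in the closed disc is $\zeta=1$. It is simple, because $g'(1)=m$. So the companion matrix of the recursion on the left is power bounded. With $E_n=\max_{i\le n}\|e_i\|$, variation of constants gives
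\[
E_n\le C'h^p+C'h\sum_{i<n}E_i\qquad(t_n\le T).
\]
The discrete Gr\"onwall inequality completes the proof.
\end{proof}

\section{Proof of stability (Theorem \ref{thm:stability})}\label{app:stability}
We use the discrete bounded real lemma \citep{vaidyanathan1985}, in the following form. Let $(V,B,U)$ be a minimal real realization of a scalar function $g(\zeta)=\zeta U(I-\zeta V)^{-1}B$ that is analytic, with $|g|\le1$, on the closed unit disc. Then there is a positive definite matrix $Q$ such that
\begin{equation}\label{eq:brl}
\|Vx+Bu\|_Q^2+|Ux|^2\le\|x\|_Q^2+|u|^2\qquad\text{for all }x\in\bR^r,\ u\in\bR.
\end{equation}
Adding the inequalities for real and imaginary parts extends this to complex $x$ and $u$.

\begin{proof}[Proof of Theorem \ref{thm:stability}]
Write \eqref{eq:forward} in the form \eqref{eq:onecall}. Then $M_\tau$ is a companion matrix, and
\[
\det(I-\zeta M_\tau)=a(\zeta)-\tau b(\zeta).
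\]
By Lemma~\ref{lem:pade}, this has no zero in the closed disc when $|\tau|<1$. The base step has $|\tau|<1$ exactly when $mz\in\mathcal S$. This proves (i).

The transfer function of $(V,B,U)$ is $g=b/a$. The realization is minimal, because $a$ and $b$ are coprime and $\deg a=r$. Put $u=\tau Ux$ in \eqref{eq:brl}. We find that, for $|\tau|\le1$, all singular values of $M_\tau$ in the $Q$ norm are at most $1$. Their product is $|\det M_\tau|=\lambda$, so they all lie in $[\lambda,1]$.

Now let $\delta x$, $\delta y$, $\delta u$ and $\delta x^+$ be the differences of $x_n$, $y_n$, $u_n$ and $x_{n+1}$ between the two runs. Then
\[
\delta x^+=V\delta x+B\delta u,\qquad \delta y=U\delta x,\qquad \|\delta u\|\le\|\delta y\|.
\]
Choose a plane through the origin containing $\delta y$ and $\delta u$, adding a zero coordinate if $d=1$. Identify it isometrically with $\bC$. Then $\delta u=\tau\delta y$ for some $|\tau|\le1$.

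Split each register of $\delta x$ into its components in this plane and orthogonal to it. The first components are mapped by $M_\tau$, and the second by $V=M_0$. The splitting is orthogonal in the $Q$ norm, so (ii) follows.
\end{proof}

\section{Proof of the stability barrier (Theorems \ref{thm:disc} and \ref{thm:deq})}\label{app:disc}
We first treat one evaluation per step, and then reduce to that case by polarization. Three classical facts are used. For the first and third see \citet{rahman2002}, and for the second see \citet{agler2002}.
\begin{itemize}
\item \emph{Fej\'er--Riesz.} A nonnegative trigonometric polynomial of degree $r$ equals $|c|^2$ on the unit circle, for some polynomial $c$ of degree $r$.
\item \emph{Pick.} If $S$ is an analytic matrix function with $\|S\|\le1$ on the unit disc, then the kernel $(I-S(\zeta)S(\xi)^*)/(1-\zeta\bar\xi)$ is positive semidefinite.
\item \emph{Grace--Walsh--Szeg\H{o}.} If a polynomial $F$ is symmetric and affine in each variable, and $\tau_1,\dots,\tau_s$ lie in a closed disc, then $F(\tau_1,\dots,\tau_s)=F(\tau,\dots,\tau)$ for some $\tau$ in that disc.
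\end{itemize}

The next lemma underlies all three barriers. It completes $b/a$ to a unitary matrix, as in Darlington's synthesis of passive networks. Explicitness makes one off-diagonal entry vanish at the origin, and reversibility makes the other vanish. From here on, $a$ and $b$ denote general polynomials.

\begin{lemma}\label{lem:kernel}
Let $a$ and $b\not\equiv0$ be complex polynomials with $a(0)=1$, $b(0)=0$ and $\deg b<\deg a$. Suppose that the leading coefficient of $a$ has modulus at least $\lambda>0$, and that $a(\zeta)-\tau b(\zeta)\ne0$ for $|\zeta|<1$ and $|\tau|<1$.

Then $g=b/a$ extends analytically to the closed disc. There exist a function $\chi$, analytic on the closed disc, and numbers $\mu,\nu\in(0,1)$ with $\mu\nu\ge\lambda$, such that $|g|^2+|\chi|^2=1$ on the circle and
\[
K(\zeta,\xi)=\frac{1-g(\zeta)\overline{g(\xi)}-\chi(\zeta)\overline{\chi(\xi)}}{1-\zeta\bar\xi}
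-\frac{(1-\mu\chi(\zeta))\overline{(1-\mu\chi(\xi))}}{1-\mu^2}
-\frac{\nu^2g(\zeta)\overline{g(\xi)}}{1-\nu^2}
\]
is a positive semidefinite kernel on the open disc.
\end{lemma}

\begin{proof}
The hypothesis gives $a\ne0$ and $|b|\le|a|$ on the open disc. Divide $a$ and $b$ by their greatest common divisor, normalized to equal $1$ at the origin. Its zeros have modulus at least $1$, so its leading coefficient has modulus at most $1$. All hypotheses are therefore preserved. Now $a$ has no zero on the circle either, since such a zero would be shared by $b$.

Let $r=\deg a$. On the circle, $|a|^2-|b|^2$ is a nonnegative trigonometric polynomial of degree $r$. Its coefficient of $\zeta^r$ is the leading coefficient of $a$. Write it as $|c|^2$, normalized so that $\mu=c(0)>0$, and let $\nu$ be the modulus of the leading coefficient of $c$. Comparing coefficients of $\zeta^r$ gives $\mu\nu\ge\lambda$.

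For a polynomial $p$ of degree at most $r$, put $p^\sharp(\zeta)=\zeta^r\,\overline{p(1/\bar\zeta)}$. Define
\[
\chi=\frac ca,\qquad
S=\frac1a\begin{pmatrix}c&b\\ b^\sharp&-c^\sharp\end{pmatrix}.
\]
The matrix $S$ is analytic on the closed disc and unitary on the circle, so $\|S\|\le1$ inside. We have $b(0)=0$, and $b^\sharp(0)=0$ because $\deg b<r$. Hence $S(0)$ is diagonal, with entries of modulus $\mu$ and $\nu$. Since $b\not\equiv0$, both diagonal entries of $S$ have modulus less than $1$ almost everywhere on the circle. The mean value property gives $\mu,\nu<1$.

Let $K_S$ be the Pick kernel of $S$. Then $K_S(0,0)=\operatorname{diag}(1-\mu^2,1-\nu^2)$ is invertible. The Schur complement
\[
K_S(\zeta,\xi)-K_S(\zeta,0)K_S(0,0)^{-1}K_S(0,\xi)
\]
is again a positive semidefinite kernel, and its $(1,1)$ entry is $K$.
\end{proof}

\begin{lemma}\label{lem:schwarz}
Under the hypotheses of Lemma~\ref{lem:kernel}, if $|\zeta|=x<1$ then
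\[
|g(\zeta)|\le\frac{(1-\lambda)x}{1-\lambda x^2}.
\]
\end{lemma}

\begin{proof}
Put $v=|\chi(\zeta)|\le1$. Multiply $K(\zeta,\zeta)\ge0$ by $1-x^2$ and use $|1-\mu\chi|\ge1-\mu v$. This gives
\[
|g(\zeta)|^2\,\frac{1-\nu^2x^2}{1-\nu^2}
\le1-v^2-\frac{(1-x^2)(1-\mu v)^2}{1-\mu^2}
=\frac{x^2(1-\mu v)^2-(v-\mu)^2}{1-\mu^2}.
\]
The last numerator is a concave quadratic in $v$, with maximum $x^2(1-\mu^2)^2/(1-\mu^2x^2)$. Therefore
\[
|g(\zeta)|^2\le x^2\,\frac{1-\mu^2}{1-\mu^2x^2}\cdot\frac{1-\nu^2}{1-\nu^2x^2}
=x^2\exp\Big(-\sum_{n\ge1}\frac{(1-x^{2n})(\mu^{2n}+\nu^{2n})}{n}\Big).
\]
The claim follows from $\mu^{2n}+\nu^{2n}\ge2\lambda^n$.
\end{proof}

Next we allow several evaluations.

\begin{lemma}\label{lem:growth}
Let the polynomial $P(w,\tau)$ be monic of degree $r\ge2$ in $w$, and of degree at most $s$ in $\tau$. Suppose that $P(0,\tau)$ is a constant of modulus $\lambda>0$. Let $0<\kappa<1$ and $0<\rho<1$. Assume that all roots $w$ have modulus at most $\rho$ when $|\tau|\le\kappa$, and that $P(\cdot,1)$ has a root of modulus at least $1$. Then
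\[
\rho-\frac\lambda\rho\ge(1-\lambda)\kappa^s.
\]
\end{lemma}

\begin{proof}
In $P$, replace each power $\tau^i$ by the $i$-th elementary symmetric polynomial in $\tau_1,\dots,\tau_s$ divided by $\binom si$. The result $\hat P(w,\tau_1,\dots,\tau_s)$ is symmetric and affine in each $\tau_i$, and equals $P$ when all $\tau_i=\tau$. It is still monic in $w$, with the same constant value at $w=0$.

For $0\le j\le s$, let $\rho_j$ be the largest modulus of a root of $\hat P$ over the compact set
\[
|\tau_1|,\dots,|\tau_j|\le1,\qquad|\tau_{j+1}|,\dots,|\tau_s|\le\kappa.
\]
These numbers are nondecreasing in $j$, and $\rho_s\ge1$. By Grace--Walsh--Szeg\H{o}, $\rho_0\le\rho$. Put $\psi(x)=x-\lambda/x$, which is increasing for $x>0$. The product of the roots has modulus $\lambda$, so $\lambda\le\rho_0^r\le\rho_0^2$. Hence every $\psi(\rho_j)$ is nonnegative.

We claim that
\begin{equation}\label{eq:onestep}
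\rho_{j-1}<1\quad\Longrightarrow\quad\kappa\,\psi(\rho_j)\le\psi(\rho_{j-1}).
\end{equation}
This is clear if $\rho_j=\rho_{j-1}$. Otherwise, choose parameters at which $\rho_j$ is attained and freeze all of them except $\tau_j$. Define polynomials $a$ and $b$ by
\[
a(\zeta)-\tau b(\zeta)=\Big(\frac{\zeta}{\rho_{j-1}}\Big)^r
\hat P\Big(\frac{\rho_{j-1}}{\zeta},\tau_1,\dots,\tau_{j-1},\kappa\tau,\tau_{j+1},\dots,\tau_s\Big).
\]
Then $a(0)=1$, $b(0)=0$ and $\deg b<r$. The leading coefficient of $a$ has modulus $\lambda/\rho_{j-1}^r$, which is at least $\lambda'=\lambda/\rho_{j-1}^2$. By the definition of $\rho_{j-1}$, there is no zero with $|\zeta|<1$ and $|\tau|\le1$.

On the other hand, there is a zero with $|\zeta|=x=\rho_{j-1}/\rho_j<1$ and $|\tau|\le1/\kappa$. At this zero $|b/a|\ge\kappa$, and in particular $b\not\equiv0$. Lemma~\ref{lem:schwarz} gives
\[
\kappa\le\frac{(1-\lambda')x}{1-\lambda'x^2}=\frac{\psi(\rho_{j-1})}{\psi(\rho_j)},
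\]
which proves \eqref{eq:onestep}.

Let $j$ be the first index with $\rho_j\ge1$. Iterating \eqref{eq:onestep},
\[
\psi(\rho)\ge\psi(\rho_0)\ge\kappa^j\psi(\rho_j)\ge\kappa^s(1-\lambda).\qedhere
\]
\end{proof}

We now return to solvers. Since $\det(I-zA)=1$,
\[
\Delta(w,z):=\det(wI-M(z))=\det\begin{pmatrix}wI-V&-zB\\-U&I-zA\end{pmatrix}.
\]
Only $s$ columns involve $z$, so $\Delta$ has degree at most $s$ in $z$. It is monic of degree $r$ in $w$. For a reversible solver, $\Delta(0,z)$ is a constant of modulus $\lambda$, by \eqref{eq:det}.

\begin{proof}[Proof of Theorem \ref{thm:disc}]
If $r=1$, then $M$ is constant by \eqref{eq:det} and the solver is not consistent. So $r\ge2$. By continuity, $M(z)$ has spectral radius at most $1$ on the closed disc $|z+R|\le R$. For small $\varepsilon>0$, consistency gives an eigenvalue of $M(R\varepsilon)$ with modulus $\gamma=1+R\varepsilon+o(\varepsilon)>1$.

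Apply Lemma~\ref{lem:growth} to
\[
P(w,\tau)=\gamma^{-r}\Delta\big(\gamma w,\;R((1+\varepsilon)\tau-1)\big),
\]
with $\kappa=1/(1+\varepsilon)$, $\rho=1/\gamma$ and $\lambda_\varepsilon=\lambda\gamma^{-r}$ in place of $\lambda$. It gives
\[
\gamma^{-1}-\lambda_\varepsilon\gamma\ge(1-\lambda_\varepsilon)(1+\varepsilon)^{-s}.
\]
Subtract $1-\lambda_\varepsilon$ from both sides, divide by $\varepsilon$ and let $\varepsilon\to0$. We obtain $R(1+\lambda)\le s(1-\lambda)$.

For equality, use Section~\ref{sec:solvers} with $q=1$ and $m=(1+\lambda)/(1-\lambda)$. Let the base step consist of $s$ Euler steps of size $H/s$. The resulting solver has $s$ evaluations and volume factor $\lambda$. It is consistent by Lemma~\ref{lem:pade}(iv). By Theorem~\ref{thm:stability}(i) it is stable when $|1+mz/s|<1$, which is the disc of radius $s/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deq}]
As $V$ has the eigenvalue $1$ and $\lambda<1$, we have $r\ge2$. For $G(y)=\tau y$ on $\bC$, the step matrix is $M(\tau-1)$. Let $\rho$ be its largest spectral radius over $|\tau|\le\kappa$. If $\rho\ge1$ there is nothing to prove, since $\rho_*<1$. Otherwise apply Lemma~\ref{lem:growth} to $P(w,\tau)=\Delta(w,\tau-1)$. It gives $\rho-\lambda/\rho\ge(1-\lambda)\kappa^s$, that is, $\rho\ge\rho_*$.

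The iteration \eqref{eq:deq} can be solved for $y_{n-1}$, and has volume factor $\lambda$. Its distances to the fixed point satisfy $e_{n+1}\le\lambda e_{n-1}+(1-\lambda)\kappa^se_n$. By induction, $e_n\le\max(e_0,e_1/\rho_*)\,\rho_*^n$.
\end{proof}

\section{Proof of the order barrier (Theorem \ref{thm:order})}\label{app:order}
The order conditions fix the first Taylor coefficients of the kernel $K$ at $\zeta=\xi=1$. We test its positivity there against one polynomial, which we construct first.

Put $P_\pm=\prod_{i=1}^q(m\pm i)$, and define
\[
W(l)=\prod_{i=1}^{q}(l-i)(l-m-i),\qquad
\varphi(l)=\sum_{j=0}^{q+1}(-1)^{q+1-j}\binom{q+1}{j}W(l+j).
\]
Thus $\varphi$ is the $(q+1)$-th forward difference of $W$. It has degree $q-1$ in $l$, and its coefficients are real polynomials in $m$.

\begin{lemma}\label{lem:test}
For every real $m$, $\varphi(0)^2=\varphi(m)^2=q!^2(P_+-P_-)^2$. For every integer $m\ge q+2$,
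\[
\sum_{l=0}^{m-1}\varphi(l)^2=q!^2(P_+-P_-)(P_++P_-).
\]
\end{lemma}

\begin{proof}
The polynomial $W$ vanishes at $1,\dots,q$ and at $m+1,\dots,m+q$. Moreover
\[
W(0)=W(m+q+1)=q!\,P_+,\qquad W(q+1)=W(m)=(-1)^qq!\,P_-.
\]
Hence $\varphi(m)=(-1)^{q+1}\varphi(0)=q!\,(P_+-P_-)$.

In the sum, expand one factor $\varphi(l)$ by its definition, and collect the coefficient of $W(i)$ for $0\le i\le m+q$. For $q+1\le i\le m-1$, this coefficient is a full $(q+1)$-th difference of $\varphi$, so it vanishes. For $i=m$ it is such a difference with the term $(-1)^{q+1}\varphi(m)$ missing. For $i=0$ it is $(-1)^{q+1}\varphi(0)$. At all other $i$ we have $W(i)=0$. The sum therefore equals
\[
(-1)^{q+1}\big(W(0)\varphi(0)-W(m)\varphi(m)\big),
\]
which is the stated value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Since $BU$ has rank at most one, $\det(I-\zeta M_\tau)=a(\zeta)-\tau b(\zeta)$ with $a(0)=1$ and $b(0)=0$. By reversibility, $\deg b<r=\deg a$, and the leading coefficient of $a$ has modulus $\lambda$. By stability, there is no zero with $|\zeta|<1$ and $|\tau|<1$.

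The order condition provides zeros with $\zeta=e^{-z}+O(z^{2q})$ and $\tau=e^{mz}+O(z^{2q})$. For small $z\ne0$, this $\zeta$ is close to but different from $1$, so $a(\zeta)\ne0$. Thus $b\not\equiv0$, Lemma~\ref{lem:kernel} applies, and $g(\zeta)=1/\tau$. It follows that
\begin{equation}\label{eq:jets}
g(e^{-x})=e^{-mx}+O(x^{2q}),\qquad\chi(e^{-x})=O(x^q).
\end{equation}
The second estimate comes from the first, because $|\chi|^2=1-|g|^2$ on the circle.

Consider $K(e^{-x},e^{-y})$ for small $x,y>0$. The numerator of its first term is a convergent power series in $(x,y)$. This series vanishes on $x+y=0$, again because $|g|^2+|\chi|^2=1$ on the circle. So the kernel extends analytically to $x=y=0$.

By \eqref{eq:jets}, that numerator differs from $1-e^{-m(x+y)}$ only in terms of total degree at least $2q$. Division by $1-e^{-(x+y)}$ lowers this degree by one. Using \eqref{eq:jets} in the other two terms as well, we see that $K(e^{-x},e^{-y})$ has the same coefficients of $x^iy^j$, for $i,j\le q-1$, as
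\begin{equation}\label{eq:model}
\frac{1-e^{-m(x+y)}}{1-e^{-(x+y)}}-\frac1{1-\mu^2}-\frac{\nu^2}{1-\nu^2}\,e^{-m(x+y)}.
\end{equation}

Let $\mathcal L$ be the functional that applies $\varphi(-\partial_x)\varphi(-\partial_y)$ and then sets $x=y=0$. It has three properties.
\begin{itemize}
\item It depends only on the coefficients just described, since $\deg\varphi=q-1$.
\item It is nonnegative on $K(e^{-x},e^{-y})$. Indeed, approximating derivatives by finite differences expresses it as a limit of quadratic forms in this kernel.
\item It maps $e^{-l(x+y)}$ to $\varphi(l)^2$.
\end{itemize}

The value of $\mathcal L$ on the first term of \eqref{eq:model} is a polynomial in $m$. For positive integers $m$ it equals $\sum_{l=0}^{m-1}\varphi(l)^2$. By Lemma~\ref{lem:test}, it therefore equals $q!^2(P_+-P_-)(P_++P_-)$ for all real $m$.

Since $m>0$, we have $P_+>|P_-|$. Apply $\mathcal L$ to \eqref{eq:model} and divide by $q!^2(P_+-P_-)^2$. This yields
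\[
\frac{P_++P_-}{P_+-P_-}\ge\frac1{1-\mu^2}+\frac{\nu^2}{1-\nu^2}
=1+\sum_{n\ge1}(\mu^{2n}+\nu^{2n})\ge1+2\sum_{n\ge1}\lambda^n=\frac{1+\lambda}{1-\lambda}.
\]
The map $v\mapsto(1+v)/(1-v)$ is increasing on $(-1,1)$. Hence $\lambda\le P_-/P_+$.

The same argument applies with any $q'\le q$ in place of $q$. As $\lambda>0$, every partial product $\prod_{i\le q'}(m-i)$ is positive. Therefore $m>q$.

Finally, the scheme \eqref{eq:forward} is reversible with $\lambda=P_-/P_+$, and it preserves stability by Theorem~\ref{thm:stability}. Since $g'(1)=m\ne0$, Lemma~\ref{lem:pade}(iv) shows that for $\tau=e^{mz}+O(z^{2q+1})$ the equation $g(\zeta)=1/\tau$ has a solution $\zeta=e^{-z}+O(z^{2q+1})$. So the scheme has order at least $2q$.
\end{proof}

\section{The disc of the McCallum--Foster method}\label{app:example}
Let the base increment on the test equation be $\Psi_h(y)=\sigma(z)y$, where $\sigma(z)=z+O(z^2)$ is a polynomial. By \citet{mccallum2024}, the eigenvalues $w$ of their step satisfy
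\[
(w-1)(w-\lambda)=-\sigma(-z)\big(1-\lambda+\sigma(z)\big)\,w.
\]
Put $\varepsilon=1-\lambda$, $z=\varepsilon v$ and $w=1+\varepsilon\beta$. For bounded $v$ the equation becomes
\[
\beta(\beta+1)=\big(v+v^2+O(\varepsilon|v|^2)\big)(1+\varepsilon\beta).
\]
As $\varepsilon\to0$, its roots tend uniformly to $v$ and $-1-v$. For any fixed real $v<-1$, the second root gives $|w|>1$ when $\varepsilon$ is small. Hence $R\le(\frac12+o(1))\varepsilon$.

Conversely, fix $0<c<\frac12$ and let $|v+c|<c$. Then $\operatorname{Re}v<-|v|^2$ and $\operatorname{Re}(-1-v)<2c-1<0$. The second root therefore gives $|w|<1$ for small $\varepsilon$. So does the first, outside any fixed neighborhood of $v=0$. Near $v=0$ the first root is simple and equals $v+O(\varepsilon|v|^2)$, so
\[
|w|^2\le1-2\varepsilon|v|^2+O(\varepsilon^2|v|^2)<1.
\]
Thus $R\ge c\,\varepsilon$ for all small $\varepsilon$.

\end{document}
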